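# CONTINUITY OF THE FENCHEL TRANSFORM BEYOND THE MACKEY TOPOLOGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Back proved that when convex functions on one side of a dual system (E,E′) converge in his sense to a limit other than +∞, their conjugates converge in a sense defined by the Mackey topology of E′. We show that a vector topology can replace the Mackey topology exactly when its closed convex sets are weakly closed. Among locally convex topologies this allows no improvement. Without local convexity it gives a strict improvement for every Banach space containing $c_0$, paired with its dual. For a Banach lattice E, the topology can be chosen so that its convergent sequences are norm convergent if and only if E has no complemented copy of $\ell^1$. This covers every C(K). No improvement is possible for $(L^1,L^\infty)$ over a σ-finite measure. A finest replacement exists for separable Banach spaces, but not for all dual systems.

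2020 Mathematics Subject Classification: 46A16, 46A20, 46B42, 52A41

&nbsp;

Consider real vector spaces E and E′ in separating duality, with weak topologies σ, σ′ and Mackey topologies τ, τ′. Write Γ(E) for the set of suprema of families of weakly continuous affine functions on E. The Fenchel transform $f^*(x')=\sup_x[\langle x,x'\rangle-f(x)]$ carries Γ(E) onto Γ(E′).

Mosco [14] showed that the transform is sequentially continuous in reflexive Banach spaces, and Joly [10] extended the theory to dual systems. Back [1] found a condition, $M_{\tau\sigma}$-convergence, which yields convergence of the conjugates in every dual system. His conclusion is that each point of the epigraph of $f^*$ is approached, in the Mackey topology, by the epigraphs of the approximating conjugates. His Example 1′ shows that the conjugates need not inherit the lower inequality along weakly convergent nets. It leaves open whether the approximation holds in a finer topology, and that is the subject of this paper.

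The Mackey topology looks like the natural limit. Beer and Borwein [3] showed that Mosco's theorem fails for the dual norm of a nonreflexive space, and Beer [2] recovered norm approximation by changing the hypothesis to slice convergence. These results, like those of Zabell [18] and of Correa, Pérez-Aros and Santander [5], concern locally convex topologies. We shall see that among such topologies Back's conclusion is indeed optimal.

It is not optimal among vector topologies. On the measures M(K), for instance, it holds for a topology whose closed convex sets are those of the weak\* topology and whose convergent sequences are those of the variation norm. By the theorem of Ørno [15] and Valdivia [17], the dual of a Banach space has a locally convex topology with these two properties if and only if the space contains no copy of $\ell^1$. For Banach lattices we prove that, without local convexity, only complemented copies are an obstacle.

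Gregory and Shapiro [8] constructed non-locally convex topologies lying between the weak and Mackey topologies, and Kąkol [11] studied the existence of a finest vector topology with a given dual. The topologies needed here must lie above the Mackey topology and must preserve all closed convex sets, not only the hyperplanes. We know of no earlier construction of this kind.

Part 1 introduces these topologies. Part 2 proves that they are exactly the ones for which Back's theorem holds. Part 3 contains the main constructions and the limits on improvement.

## 1. Topologies on E′ and Γ(E′)

Let $\psi_C$ be the function equal to 0 on C and +∞ off C. Given a topology ρ on either space, we say, following Joly, that a net $(g_\alpha)$ converges to g in $\mathscr T_\rho$ if

$$\inf_U g\ \ge\ \limsup_\alpha\ \inf_U g_\alpha\qquad\text{for every }\rho\text{-open }U. \tag{1.1}$$

In particular $\psi_{\{x'_\alpha\}}\to\psi_{\{0\}}$ in $\mathscr T_\rho$ if and only if $x'_\alpha\to0$ in ρ. So a strictly finer ρ gives a strictly stronger convergence.

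A net $(f_\alpha)$ in Γ(E) is $M_{\tau\sigma}$-convergent to f if it converges to f in $\mathscr T_\tau$ and

$$f(x)\le\liminf_i f_{\alpha_i}(x_i) \tag{1.2}$$

whenever $(f_{\alpha_i})$ is a subnet and $x_i\to x$ weakly. Joly's topology $\mathscr T_{\tau\tau'}$ requires that $f_\alpha\to f$ in $\mathscr T_\tau$ and $f_\alpha^*\to f^*$ in $\mathscr T_{\tau'}$. Back's theorem says that the former convergence implies the latter when $f\not\equiv+\infty$.

An *F-seminorm* is a finite, nonnegative, subadditive function q such that $q(tz)\le q(z)$ for $|t|\le1$ and $q(tz)\to0$ as $t\to0$. Every vector topology is generated by F-seminorms, and these are continuous on finite dimensional subspaces.

Call a vector topology ρ on E′ *admissible* if every ρ-closed convex set is σ′-closed. Call an F-seminorm q on E′ admissible if $\inf_Cq=0$ for every convex set C whose σ′-closure contains 0. Since ρ-closures of convex sets are convex, ρ is admissible exactly when all its continuous F-seminorms are. By the Mackey–Arens theorem, a locally convex topology is admissible exactly when it is coarser than τ′.

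Whenever E is called a Banach space, E′ is its norm dual.

**LEMMA 1.**

(a) *If q is admissible and p is a τ′-continuous seminorm, then p + q is admissible.*

(b) *If (F,F′) is a dual system, $T:E'\to F'$ is linear and weakly continuous, and q is admissible on F′, then $q\circ T$ is admissible.*

(c) *Let E be a separable Banach space. Then q is admissible if and only if its infimum over the convex hull of each σ′-null sequence is zero. Moreover, sums of admissible F-seminorms are admissible.*

PROOF. If a convex set C has 0 in its σ′-closure, then it has 0 in its τ′-closure, and so does $C\cap\{p<\varepsilon\}$. This gives (a). Part (b) follows by considering T(C).

The condition in (c) is clearly necessary. Assume it, let C be convex, and let D be the closure of C for q. If a sequence in D is σ′-convergent to y′, then y′ is a q-limit of convex combinations of its terms, so $y'\in D$. The balls of E′ are σ′-metrizable, so D is σ′-closed by the Krein–Šmulian theorem. Hence q is admissible.

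Finally let $q_1,q_2$ be admissible and let $(y'_j)$ be σ′-null. Choose $z'_k\in\operatorname{co}\{y'_j\mid j\ge k\}$ with $q_1(z'_k)<2^{-k}\varepsilon$. The sequence $(z'_k)$ is σ′-null, and $q_1<\varepsilon$ on its convex hull. That hull contains a point at which $q_2<\varepsilon$. □

For a Banach space E we define a topology **κ** on E′. It is generated by τ′ and all the functions $x'\mapsto q(x'|_F)$, where F is a separable closed subspace of E and q is an admissible F-seminorm on F′. Finitely many separable subspaces lie in a single one, so Lemma 1 gives the following facts.

- The topology κ is admissible and finer than τ′. Its closed convex sets are therefore exactly the σ′-closed ones.
- If E is separable, κ is the finest admissible topology.
- The adjoint of a bounded operator between Banach spaces is κ-to-κ continuous.

The next two lemmas restrict admissible F-seminorms. The first adapts the basic sequence and closed graph arguments of Kalton [12].

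**LEMMA 2.** *Let q be an F-seminorm on a normed space. If $\inf_Cq=0$ for each convex C having 0 in its norm closure, then q is norm continuous.*

PROOF. The function $r(z)=\sup_{\delta>0}\inf\{q(w)\mid\|w-z\|<\delta\}$ is a norm lower-semicontinuous F-seminorm, and $r\le q$.

Suppose r is discontinuous. Then for some ε > 0 there are arbitrarily short vectors z with $r(z)>4\varepsilon$. We choose such vectors $z_1,z_2,\dots$ inductively. Once $z_1,\dots,z_n$ are chosen, r is continuous on the compact set $Q_n=\{\sum_{i\le n}t_iz_i\mid 0\le t_i\le2^i\}$. Lower-semicontinuity then gives $\delta_n>0$ with

$$r(u+w)\ge r(u)-\varepsilon\qquad(u\in Q_n,\ \|w\|\le\delta_n).$$

We require that $\|2^nz_n\|\le\min(1/n,\delta_1,\dots,\delta_{n-1})$.

Let $z=\sum\lambda_i2^iz_i$ be a convex combination of the vectors $2^iz_i$, with partial sums $u_n$ and $u_0=0$. Then $r(u_n)\le r(z)+\varepsilon$ for all n. Some n has $\lambda_n2^n\ge1$, and for this n

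$$4\varepsilon<r(u_n-u_{n-1})\le2r(z)+2\varepsilon .$$

Thus $q>\varepsilon$ on the convex hull of a norm-null sequence, contrary to hypothesis. So r is continuous.

Suppose now that there are arbitrarily short vectors with $q>2\varepsilon$. Take $\eta_n\downarrow0$ such that $\|z\|<\eta_n$ implies $r(z)<2^{-n}\varepsilon$. Start with $\|w_1\|<\eta_1$ and $q(w_1)>2\varepsilon$. The definition of r successively provides $w_{n+1}$ with $\|w_{n+1}\|<\eta_{n+1}$ and $q(w_n-w_{n+1})<2^{-n}\varepsilon$. Every convex combination of the $w_n$ has the form $w_1-\sum t_n(w_n-w_{n+1})$ with $0\le t_n\le1$. Again $q>\varepsilon$ on the convex hull of a norm-null sequence. □

In particular, admissible topologies on the dual of a Banach space are coarser than the norm topology.

**LEMMA 3.** *If q is admissible for the system $(\ell^1,\ell^\infty)$, then $q(e_n)\to0$, where $e_n$ is the nth unit vector.*

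PROOF. Let Y be the quotient $\ell^\infty/\{q=0\}$, metrized by q. The quotient map is norm continuous by Lemma 2. The finitely supported sequences form a weak\* dense convex set, so their image is dense in Y, and Y is separable.

Drewnowski [7] proved the following. If a continuous linear map from $\ell^\infty(N)$, N infinite, into a topological vector space keeps all the unit vectors outside some neighborhood of 0, then it is an isomorphism on $\ell^\infty(N')$ for some infinite $N'\subset N$. So if $q(e_n)\not\to0$, the separable metric space Y contains a copy of $\ell^\infty$, which is impossible. □

## 2. A Continuity Theorem

**THEOREM 1.** *For a vector topology ρ on E′ the following are equivalent.*

(a) *ρ is admissible.*

(b) *Whenever a net $(f_\alpha)$ in Γ(E) is $M_{\tau\sigma}$-convergent to $f\not\equiv+\infty$, the net $(f_\alpha^*)$ converges to $f^*$ in $\mathscr T_\rho$.*

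PROOF. Assume (b), and let $C\subset E'$ be convex with 0 in its σ′-closure $\bar C$. For finite nonempty $A\subset C$ put $f_A=\max_{x'\in A}\langle\cdot,x'\rangle$. These weakly continuous functions increase to $f=\psi_C^*$, so they satisfy (1.1) and (1.2), and $f(0)=0$. Their conjugates are $\psi_{\operatorname{co}A}$, while $f^*=\psi_{\bar C}$. By (b), every ρ-neighborhood of 0 meets C. This proves (a).

Assume (a). If $f\equiv-\infty$, then $f^*\equiv+\infty$ and there is nothing to prove. Otherwise fix $y\in E$ and real numbers $b_1<f(y)<c$.

Suppose the conclusion fails. Then there are a ρ-open set U′, a point $x'_0\in U'$ and a real $a>f^*(x'_0)$ such that

$$\inf_{U'}f_\alpha^*>a \tag{2.1}$$

for α in a cofinal set. Let $\mathscr U$ be an ultrafilter containing this set and all tails of the index set.

Define $G\subset E'\times\mathbb R$ as follows. A point $(x',t)$ belongs to G if it is the limit along $\mathscr U$ of points $(x'_\alpha,t_\alpha)$, defined for α in a member of $\mathscr U$, such that $f_\alpha^*(x'_\alpha)\le t_\alpha$ and *all the $x'_\alpha$ lie in one finite dimensional subspace*. The limit is taken in the usual topology of that subspace. The set G is convex and is stable under increasing t. Put

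$$g(x)=\sup\{\langle x,x'\rangle-t\mid(x',t)\in G\}.$$

<u>Step 1</u>. We show that $g\ge f$. Fix x and a real $b<f(x)$.

There is a weak neighborhood of x on which eventually $f_\alpha>b$. If not, consider the triples $(\alpha,W,z)$ in which W is a weak neighborhood of x, $z\in W$ and $f_\alpha(z)\le b$. Directed by the first two entries, they give a subnet violating (1.2). The same reasoning applies to y and $b_1$.

Hence there is a seminorm $p=\max_{i\le n}|\langle\cdot,u'_i\rangle|$ such that eventually

$$f_\alpha(z)>b\ \text{ if }p(z-x)\le1,\qquad f_\alpha(z)>b_1\ \text{ if }p(z-y)\le2. \tag{2.2}$$

By (1.1) there is eventually a point $y_\alpha$ with $p(y_\alpha-y)\le1$ and $f_\alpha(y_\alpha)<c$. Convexity along the rays from $y_\alpha$ gives

$$f_\alpha(z)\ge b_1-(c-b_1)\,p(z-y_\alpha)\qquad(z\in E).$$

Use this bound when $p(z-x)>1$, and the first part of (2.2) otherwise. Since $p(z-y_\alpha)\le p(z-x)+p(x-y)+1$, we obtain N, independent of α, such that eventually

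$$f_\alpha(z)\ge b-Np(z-x)\qquad(z\in E).$$

The Hahn–Banach theorem places an affine function between the two sides. Its linear part $x'_\alpha$ is dominated by Np, so it lies in the compact finite dimensional set $N\operatorname{co}\{\pm u'_i\}$. Also $f_\alpha^*(x'_\alpha)\le\langle x,x'_\alpha\rangle-b$. If x′ is the limit of the $x'_\alpha$ along $\mathscr U$, then $(x',\langle x,x'\rangle-b)\in G$. Thus $g(x)\ge b$.

<u>Step 2</u>. We show that $(x'_0,t_0)$, where $t_0=f^*(x'_0)$, is in the weak closure of G. First,

$$\langle y,x'\rangle-t\le c+1\qquad\text{for all }(x',t)\in G. \tag{2.3}$$

Indeed, we may assume that the approximating $x'_\alpha$ lie in a compact finite dimensional set Q. By (1.1) there is eventually $z_\alpha$ with $f_\alpha(z_\alpha)<c$ and $|\langle z_\alpha-y,\cdot\rangle|\le1$ on Q. Then $t_\alpha\ge\langle y,x'_\alpha\rangle-1-c$, and (2.3) follows in the limit.

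If $(x'_0,t_0)$ is not in the closure of G, there are $x\in E$ and $s\in\mathbb R$ with

$$\sup_G\,[\langle x,x'\rangle-st]<\langle x,x'_0\rangle-st_0 .$$

Here $s\ge0$, because G is nonempty and stable under increasing t. Adding a small positive multiple of (2.3) and rescaling, we may take s = 1. Then $g(x)<\langle x,x'_0\rangle-f^*(x'_0)\le f(x)$, contrary to Step 1.

<u>Step 3</u>. By Step 2, the convex set $\{x'\mid(x',t)\in G\text{ for some }t<a\}$ has $x'_0$ in its σ′-closure. Since ρ is admissible, this set meets U′. The intersection of U′ with a finite dimensional subspace is open in the usual topology. Hence, for α in a member of $\mathscr U$, there is $x'_\alpha\in U'$ with $f_\alpha^*(x'_\alpha)<a$. This contradicts (2.1). □

The case ρ = τ′ is Back's theorem. For Banach spaces we may now take ρ = κ, and it remains to see what this gains.

## 3. Finer Topologies and Examples

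**THEOREM 2.** *For a Banach lattice E the following are equivalent.*

(a) *Every κ-null sequence in E′ is norm null.*

(b) *E′ has an admissible topology in which every null sequence is norm null.*

(c) *E has no complemented subspace isomorphic to $\ell^1$.*

*These conditions hold for E = C(K), K any compact Hausdorff space.*

PROOF. Clearly (a) implies (b). If (c) fails, there is a bounded surjection $P:E\to\ell^1$. The vectors $P^*e_n$ are bounded away from 0 in norm. By Lemmas 1(b) and 3 they tend to 0 in every admissible topology, so (b) fails. It remains to prove (a), first for C(K) and then under (c).

<u>Step 1</u>. Let E = C(K) with K metric, and suppose $(\mu_n)$ is κ-null but not norm null. We shall construct an admissible F-seminorm q with $q(\mu_n)\not\to0$. The construction is suggested by the almost sure convergence of $L^1$-bounded martingales.

Write $\mu_n=g_n\nu$ for a probability measure ν. Since $\mu_n\to0$ in τ′, every weakly null sequence in C(K) tends to 0 uniformly on $\{\mu_n\}$. By Grothendieck's criterion [9], a bounded set of measures with this property is relatively weakly compact. Hence $(g_n)$ is uniformly integrable, and so it cannot tend to 0 in measure. Define the F-seminorm

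$$d(g)=\int|g|^{1/2}\,d\nu\ \le\ \|g\|_1^{1/2}.$$

Passing to a subsequence, we may assume $d(g_n)>3\varepsilon$ for all n and some ε > 0.

Let $\Pi_j$ be a finite continuous partition of unity whose supports have diameter at most 1/j. Define $P_j:M(K)\to L^1(\nu)$ by

$$P_j\mu=\sum_{\varphi\in\Pi_j,\ \nu(\varphi)>0}\frac{\mu(\varphi)}{\nu(\varphi)}\,\varphi .$$

Each $P_j$ has norm at most 1 and is weak\*-to-norm continuous. We have $P_j(g\nu)\to g$ in $L^1(\nu)$ for continuous g, and hence for all $g\in L^1(\nu)$.

If μ is carried by a compact ν-null set Z, then $P_j\mu$ vanishes outside the closed 1/j-neighborhood $Z_j$ of Z. By the Cauchy–Schwarz inequality,

$$d(P_j\mu)\le(\nu(Z_j)\|\mu\|)^{1/2}\to0 .$$

Such measures are norm dense among the ν-singular measures. The Lebesgue decomposition therefore shows that

$$(P_j\mu)_j\text{ is }d\text{-convergent for every }\mu\in M(K). \tag{3.1}$$

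Choose increasing sequences $(j_k)$ and $(n_k)$ alternately so that

$$d(P_{j_k}\mu_{n_k})<\varepsilon,\qquad d(P_{j_{k+1}}\mu_{n_k}-g_{n_k})<\varepsilon .$$

Put

$$q_k(\mu)=d(P_{j_{k+1}}\mu-P_{j_k}\mu),\qquad q=\sup_kq_k .$$

Then q is an F-seminorm with $q(\mu)\le(2\|\mu\|)^{1/2}$ and $q(t\mu)=|t|^{1/2}q(\mu)$. Moreover $q(\mu_{n_k})>\varepsilon$ for all k.

To see that q is admissible, let $(\lambda_i)$ be a σ′-null sequence and put $R=\sup_iq(\lambda_i)<\infty$. For fixed k, the numbers $q_k(\lambda_i)$ tend to 0 as $i\to\infty$. For fixed i they tend to 0 as $k\to\infty$, by (3.1). Given m, we can therefore choose successively $i_1,\dots,i_m$ and $0=k_0<k_1<\dots<k_m$ such that

$$q_k(\lambda_{i_s})\le1/m\quad\text{unless}\quad k_{s-1}<k\le k_s .$$

It follows that

$$q\Big(\frac1m\sum_{s=1}^m\lambda_{i_s}\Big)\le m^{-1/2}(R+1).$$

By Lemma 1(c), q is admissible and hence κ-continuous. This contradicts $q(\mu_{n_k})>\varepsilon$.

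<u>Step 2</u>. Let K be any compact Hausdorff space and let $(\mu_n)$ be κ-null. There is a separable closed unital subalgebra of C(K) on which every $\mu_n$ retains its norm. It has the form $C(K_0)$ with $K_0$ compact metric. The restrictions of the $\mu_n$ are κ-null, so $\|\mu_n\|\to0$ by Step 1.

<u>Step 3</u>. Let E satisfy (c), and let $(x'_n)$ be κ-null. By Dodds and Fremlin [6, Corollary 2.7], $\|x'_n\|\to0$ provided that

(i) $\langle e,|x'_n|\rangle\to0$ for every $e\ge0$, and

(ii) $\langle x_n,x'_n\rangle\to0$ for every norm bounded disjoint positive sequence $(x_n)$.

The ideal generated by e, with unit ball [−e,e], is a space C(K) by Kakutani's theorem. Let J be its inclusion into E. Then $(J^*x'_n)$ is κ-null and $\|J^*x'_n\|=\langle e,|x'_n|\rangle$, so Step 2 gives (i).

By Bessaga and Pełczyński [4], (c) implies that E′ contains no copy of $c_0$. In such a lattice E every norm bounded disjoint sequence is weakly null [13, Theorem 2.4.14], and so lies in a weakly compact disk. Since $x'_n\to0$ in τ′, we obtain (ii). □

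The improved conclusion depends on Back's hypothesis. Neither Mosco's nor Joly's suffices, even for sequences.

**EXAMPLE 1.** Let E = C[0,1], let $\mu_n$ have the nth Rademacher function as its density, and put $f_n=\langle\cdot,\mu_n\rangle$. The sequence $(\mu_n)$ is null in the weak topology of the Banach space E′. By the Dunford–Pettis property of C[0,1] (see [9]), it tends to 0 uniformly on weakly compact sets. Thus $f_n\to0$ both in Mosco's sequential sense and in $\mathscr T_{\tau\tau'}$. However $\|\mu_n\|=1$, so by Theorem 2 the conjugates $\psi_{\{\mu_n\}}$ do not converge to $\psi_{\{0\}}$ in $\mathscr T_\kappa$.

For $E=c_0$, Mackey null sequences in E′ are already norm null, so sequences cannot separate κ from τ′. Here we use oscillating Orlicz functions. Given $\theta:\mathbb R\to\mathbb R$ with Lipschitz constant 1, put $\Phi_\theta(0)=0$ and

$$\Phi_\theta(t)=t\,2^{\theta(-\log_2t)/2}\quad(t>0),\qquad m_\theta(x')=\sum_i\Phi_\theta(|\xi_i|)\quad\text{for }x'=(\xi_i).$$

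For $\lambda\ge1$ we have $\lambda^{1/2}\Phi_\theta(t)\le\Phi_\theta(\lambda t)\le\lambda^{3/2}\Phi_\theta(t)$. Hence $\Phi_\theta$ is increasing, and

$$m_\theta(x'+y')\le3\,(m_\theta(x')+m_\theta(y')),\qquad m_\theta(tx')\le|t|^{1/2}m_\theta(x')\quad(|t|\le1).$$

On any space where $m_\theta$ is finite, the sets $\{m_\theta<\varepsilon\}$ are therefore a base at 0 for a vector topology $\rho_\theta$.

**THEOREM 3.** *If a Banach space E contains a copy of $c_0$, then κ is strictly finer than τ′.*

PROOF. First take $E=c_0$. Let Δ(s) be the distance from s to $\{1,2,4,8,\dots\}$, and let θ = −Δ. Then $m=m_\theta$ is dominated by the norm of $\ell^1$. Also $\Phi_\theta(a_k)=a_k$ for the numbers $a_k=2^{-2^k}$, $k\ge0$.

<u>Step 1</u>. We show that $\rho_\theta$ is admissible. By Lemma 1(c), it suffices to find convex combinations with arbitrarily small m of a σ′-null sequence $(y'_j)$ in the unit ball. After passing to a subsequence and making arbitrarily small norm perturbations, we may assume the supports are disjoint.

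For $s\ge0$ and $N\ge1$, the interval $[s+N,s+2N-1]$ contains at most one power of 2. So at most three powers of 2 are nearest to some point of it. Since $\sum_{r\in\mathbb Z}2^{-|r-w|/2}<7$ for every real w, we have

$$\sum_{r=N}^{2N-1}2^{-\Delta(s+r)/2}\le21 .$$

Applying this to each coordinate gives

$$\sum_{r=N}^{2N-1}2^r\,m(2^{-r}y'_j)\le21 .$$

Hence some r satisfies $2^rm(2^{-r}y'_j)\le21/N$ for infinitely many j. By disjointness, the mean of $2^r$ of these vectors has $m\le21/N$.

<u>Step 2</u>. We prove a form of Pták's lemma [16] with restricted coefficients. Let $\mathscr F$ be a nonempty family of finite sets of positive integers, closed under taking subsets. Suppose no infinite set has all its finite initial segments in $\mathscr F$. We claim that for all k, n and ε > 0 there is a finitely supported $x'=(\xi_i)$, with support in $(n,\infty)$ and nonzero coordinates in $\{a_0,a_1,\dots\}$, such that

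$$\sum_i\xi_i=a_k,\qquad\sum_{i\in A}\xi_i\le\varepsilon\quad(A\in\mathscr F). \tag{3.2}$$

Ordered by end-extension, $\mathscr F$ is a well-founded tree, and we use induction on its ordinal rank. If $\mathscr F=\{\emptyset\}$, take $x'=a_ke_{n+1}$. Otherwise put

$$\mathscr F_h=\{\emptyset\}\cup\{A\subset(h,\infty)\mid\{i\}\cup A\in\mathscr F\text{ for some }i\le h\}.$$

This family is closed under subsets. It has smaller rank than $\mathscr F$, because the rank of a finite union of trees is the largest of their ranks.

Take $j\ge k$ with $a_j\le\varepsilon/2$, and let N be the integer $a_k/a_j$. Start with $h_1=n$. For $s=1,\dots,N$, obtain $x'_s$ from the induction hypothesis applied to $\mathscr F_{h_s}$, j, $h_s$ and $\varepsilon/(2N)$, and let $h_{s+1}$ be the largest point of its support.

Consider $A\in\mathscr F$. The first $x'_s$ whose support meets A contributes at most $a_j$ to the sum over A. Each later $x'_u$ contributes at most $\varepsilon/(2N)$, since $A\cap(h_u,\infty)\in\mathscr F_{h_u}$. Thus $x'=\sum_sx'_s$ satisfies (3.2).

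<u>Step 3</u>. Let $K\subset c_0$ be a weakly compact disk, bounded in norm by R > 0. Let $\mathscr F$ consist of the finite sets A for which some $x\in K$ has $|x(i)|\ge1$ for all $i\in A$. If all initial segments of an infinite set belonged to $\mathscr F$, compactness would give $x\in K$ with $|x(i)|\ge1$ on that whole set, which is impossible in $c_0$.

Apply Step 2 with k = 0 and ε = 1/(2R). The resulting x′ has $m(x')=1/2$, and $|\langle x,x'\rangle|\le\frac12+R\varepsilon=1$ for $x\in K$. So $\{m<1/2\}$ contains the polar of no weakly compact disk. Hence $\rho_\theta$ is not coarser than $\tau(\ell^1,c_0)$.

Finally let E contain $c_0$. Restriction maps (E′,κ) continuously onto $(\ell^1,\rho_\theta)$. If κ = τ′, then $\rho_\theta$ is coarser than the quotient of τ′. That quotient is locally convex with dual $c_0$, so it is coarser than $\tau(\ell^1,c_0)$. This is a contradiction. □

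When τ′ is normable, Lemma 2 rules out any improvement. The same conclusion holds in the following case, where τ′ need not be metrizable.

**THEOREM 4.** *Let $E=L^1(\nu)$ and $E'=L^\infty(\nu)$, with ν σ-finite. Then every admissible topology is coarser than τ′.*

PROOF. After a change of density we may assume ν is finite. Let q be an admissible F-seminorm. It is norm continuous by Lemma 2.

<u>Step 1</u>. We show that for all R, ε > 0 there is δ > 0 such that $q(g)\le\varepsilon$ whenever $\|g\|_\infty\le R$ and $\nu\{g\ne0\}<\delta$.

If not, there are $g_n$ with $\|g_n\|_\infty\le R$ and $q(g_n)>\varepsilon$, vanishing outside sets $A_n$ of measure less than $2^{-n}$. Put $B_m=\bigcup_{k\ge m}A_k$. For fixed n the sequence $(g_n1_{B_m})_m$ is σ′-null, so it has a convex combination v with $q(v)<\varepsilon/2$. The function $h=g_n-v$ satisfies $q(h)>\varepsilon/2$ and $|h|\le R$. It vanishes outside $A_n$, and it vanishes on $B_m$ for some m > n.

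Repeat with m in place of n, and continue. This produces a bounded sequence $(h_i)$ with disjoint supports and $q(h_i)>\varepsilon/2$. The map $(t_i)\mapsto\sum t_ih_i$ from $\ell^\infty$ to $L^\infty$ is weak\* continuous. Lemmas 1(b) and 3 then give $q(h_i)\to0$, a contradiction.

<u>Step 2</u>. Fix ε > 0, and choose η > 0 so that $\|g\|_\infty\le\eta$ implies $q(g)\le\varepsilon$. For $k\ge0$ let $\delta_k$ be given by Step 1 for the values $2^{k+1}\eta$ and $2^{-k}\varepsilon$. The set

$$S=\bigcup_{k\ge0}\{x\in L^1\mid\|x\|_1\le2^{-k}/\eta,\ \ \|x\|_\infty\le2^{-k}/(\eta\delta_k)\}$$

is bounded and uniformly integrable, so its polar is a τ′-neighborhood of 0.

Let g belong to this polar and put $D_k=\{|g|>2^k\eta\}$. If $\nu(D_k)\ge\delta_k$, then the function

$$x=\frac{2^{-k}}{\eta\,\nu(D_k)}\,1_{D_k}\operatorname{sgn}g$$

belongs to S and has $\langle x,g\rangle>1$. So $\nu(D_k)<\delta_k$ for every k.

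Now g is the sum of $g1_{\{|g|\le\eta\}}$ and finitely many of the functions $g1_{D_k\setminus D_{k+1}}$. Hence $q(g)\le\varepsilon+\sum_{k\ge0}2^{-k}\varepsilon=3\varepsilon$, and q is τ′-continuous. □

For a separable Banach space, κ is the best vector topology that can be used in Back's theorem. In a general dual system there may be no best one.

**EXAMPLE 2.** Let $E=\mathbb R^{\omega_1}$, and let E′ consist of the finitely supported families $x'=(\xi_i)_{i<\omega_1}$. The sets $\{\sum w_i|\xi_i|<1\}$, with all $w_i>0$, form a base at 0 for τ′. Put

$$Z_1=(-\infty,0]\cup\bigcup_{k\ge1\text{ odd}}[4^k,2\cdot4^k],$$

and define $Z_2$ likewise with k even. Let $\theta_j(s)$ be the distance from s to $Z_j$, and write $\Phi_j$, $m_j$, $\rho_j$ for the associated objects. We show that $\rho_1$ and $\rho_2$ are admissible, but that no admissible topology is finer than both.

Let C be convex with 0 in its σ′-closure, hence in its τ′-closure, and let 0 < ε < 1. Each $\gamma<\omega_1$ is countable, so the conditions

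$$\sum_i|\xi_i|<\varepsilon,\qquad\sum_{i<\gamma}|\xi_i|^{1/2}<\varepsilon$$

define a τ′-neighborhood of 0. Choose $x'_\gamma\in C$ in it. Write $x'_\gamma=u'_\gamma+v'_\gamma$, where $u'_\gamma$ is the part supported below γ.

By the pressing-down lemma, uncountably many $u'_\gamma$ have the same finite support D. Passing to a smaller uncountable set, we can arrange that:

- the $u'_\gamma$ lie in one ball contained in the open subset $\{\sum_{i\in D}|\xi_i|^{1/2}<\varepsilon\}$ of $\mathbb R^D$;
- the nonzero coordinates of the $v'_\gamma$ have modulus in $[\delta,1]$ for one δ > 0;
- the $v'_\gamma$ have disjoint supports.

Choose an integer N with $[\log_2N,\log_2(N/\delta)]\subset Z_j$, and take the mean of N of these $x'_\gamma$. Its coordinates in D contribute less than ε to $m_j$, because $\Phi_j(t)\le t^{1/2}$ for $t\le1$. Its other nonzero coordinates have modulus in $[\delta/N,1/N]$, where $\Phi_j(t)=t$, so they also contribute less than ε. Thus $\inf_Cm_j=0$, and $\rho_j$ is admissible.

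On the other hand, $\theta_1(s)+\theta_2(s)\to\infty$ as $s\to\infty$. So there are $b_n>0$ with $\Phi_1(t)+\Phi_2(t)\ge4^nt$ on $[0,b_n]$. The function

$$H(t)=\sum_{n\ge1}2^n\min(t,b_n)$$

is concave and at most $\Phi_1+\Phi_2$, and $H(t)/t\to\infty$ as $t\to0$. Therefore $C_0=\{x'\ge0\mid\sum H(\xi_i)\ge1\}$ is convex, and $m_1+m_2\ge1$ on it.

Given weights $w_i$, infinitely many of them are bounded by some R. The vector with N of these coordinates equal to 1/(2RN), and all others zero, satisfies $\sum w_i|\xi_i|<1$. It belongs to $C_0$ when N is large. So 0 is in the τ′-closure of $C_0$, but not in its closure for any topology finer than both $\rho_1$ and $\rho_2$.

We have not determined all the Banach spaces for which κ = τ′, nor whether Theorem 2 holds without the lattice assumption.
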